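\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\end{trivlist}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jo}{J^{\circ}}

\begin{document}

\title{The roll-call model for the Shapley-Shubik index with several levels of
approval and non-uniform calling orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
If $n$ voters cast exchangeable yes/no votes and are called in a uniformly random order,
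then the pivot probabilities in every simple game equal the Shapley-Shubik index. Kurz and
Napel showed that exchangeability is also necessary. We extend both statements to any number
of ordered levels of approval, including a continuum, and to non-uniform orders. The order is
always independent of the votes. For uniform orders, two vote distributions give the same
index in all games if and only if their $(n-1)$-dimensional marginals agree after adding an
exchangeable signed measure on the yes/no vectors. The same holds whenever every ordered pair of
voters has a positive chance to close the roll-call, with the exchangeable measures replaced by
a space of dimension at most $n$. We find this space explicitly for the orders that define the
positively weighted Shapley values. If moreover $n\ge 3$ and any $n-1$ voters all cast intermediate votes
with positive probability, then no change of the votes can offset a change in the distribution
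of a voter's set of predecessors. For yes/no votes this last statement is false.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

\noindent
Think of a council whose members are called by name and answer ``yes'', ``no'', or ``abstain''.
Usually the fate of the motion is clear before the last name has been read out, and one member
can be identified as having settled it. How often this is a given member depends on the voting
rule, on the voting habits of the council, and on the habits of the chair, who may tend to call
the senior members last. A jury whose members announce their scores one by one is similar.
There, each announcement narrows the range in which the overall score can lie.

In both situations a monotonic rule $v\colon J^n\to K$ aggregates $n$ votes from an ordered set
$J$ of $j$ levels into one of $k$ ordered outcomes. The votes follow a distribution $p$, and the
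calling order is drawn independently from a distribution $\mu$. The expected amount by which a
voter narrows the range of outcomes is a power index $\varphi^{\mu,p}(v)$. Since it is meant to
describe the rule $v$, one would like to know which changes of $\mu$ and $p$ leave it unaffected.

For $j=2$ and equiprobable orders the answer is known. If everybody says ``yes'', we get the index
of Shapley and Shubik \cite{shapleyshubik}. Mann and Shapley \cite{mann} stated, and Felsenthal and
Machover \cite{fm96} proved, that independent and identically distributed votes give the same
index, see also \cite{bernardi}. Hu \cite[Proposition~4]{hu} extended this to all exchangeable
distributions. This is also the main theorem of Kurz \cite{kurz16}, who gave a proof by double
counting. The strongest result that we know of is due to Kurz and Napel
\cite[Theorem~1]{kurznapel}: no other distribution yields the Shapley-Shubik index in all simple
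games.

Roll-calls with more levels were introduced in \cite{fm97} for abstention, in \cite{freixas} for
all $j$ and $k$, and in \cite{kurz14} for a continuum. Kurz \cite{kurz16} pointed out that his
theorem does not carry over to this setting. Indeed, for $j\ge 3$ different exchangeable
distributions can give different indices, see \cite{friedman} and \cite[Proposition~3.3]{kmt20}.
Kurz, Moyouwou, and Touyem \cite{kmt19} regard the binary coincidence as an artifact. They also ask, with
reference to \cite{kurznapel}, whether the family of indices obtained from symmetric densities
can be enlarged.

In this paper we determine what the binary theorem and its converse become for arbitrary $j$ and
$k$. For equiprobable orders exactly two kinds of changes of $p$, and their combinations, preserve
the index. One may add an exchangeable signed measure of mass zero on the yes/no vectors, and one
may make any change that is invisible to each group of $n-1$ voters. For $j=2$ the second kind is
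a special case of the first. For $j\ge 3$ it is not, so that exchangeability is no longer necessary
for obtaining the index of \cite{freixas}.

We also drop the equiprobability of the orders. The description persists if each ordered pair of
voters can close the roll-call, with a space of dimension at most $n$ in the role of the
exchangeable measures. We compute this space for the orders behind the weighted Shapley values
\cite{kalaisamet} with positive weights. This gives a weighted form of the theorem of Hu, Kurz, and Napel already
for $j=2$. Finally, we let $\mu$ and $p$ vary simultaneously. Suppose in addition that $n\ge 3$ and that any
$n-1$ voters all cast intermediate votes with positive probability. Then the index determines the
distribution of the set of predecessors of every voter. With binary votes, in contrast, a biased
order can make up for non-exchangeable votes.

Section~\ref{sec_preliminaries} fixes the notation for games, votes, and orders. The index is
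defined in Section~\ref{sec_index}, where we also evaluate it on a family of test functions.
Section~\ref{sec_main} leads up to the main result, Theorem~\ref{thm_main}, and closes with
examples showing that its assumptions cannot be omitted. Symmetry and anonymity are the subject of
Section~\ref{sec_axioms}, and Section~\ref{sec_limit} treats a continuum of levels.
Section~\ref{sec_conclusion} lists what remains open.

\section{Preliminaries}
\label{sec_preliminaries}

\noindent
Let $N=\{1,\dots,n\}$, where $n\ge 2$, be the set of voters. We write $S+i$ for $S\cup\{i\}$ and
$S-i$ for $S\setminus\{i\}$. Until Section~\ref{sec_limit}, $J$ and $K$ are finite subsets of
$[0,1]$ that contain $0$ and $1$, with $j=|J|$ and $k=|K|$. The votes $0$ and $1$ are read as
``no'' and ``yes'', and those in $\Jo=J\setminus\{0,1\}$ are called \emph{intermediate}. The
restriction of $x\in J^n$ to $S\subseteq N$ is $x_S$, and $\zero,\one$ are constant vectors of
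the appropriate length. A coalition $A\subseteq N$ is identified with its characteristic vector
in $\{0,1\}^n\subseteq J^n$.

\begin{Definition}
  A \emph{$(j,k)$ simple game} is a mapping $v\colon J^n\to K$ with $v(\zero)=0$, $v(\one)=1$,
  and $v(x)\le v(y)$ whenever $x\le y$ componentwise. For $j=k=2$ it is called a
  \emph{simple game}.
\end{Definition}

For $a\in J^n\setminus\{\zero\}$ let $u_a$ be the indicator function of $\{x: x\ge a\}$. This is
a $(j,k)$ simple game for every $k$, called a game with point-veto in \cite{kmt20}. For a non-empty
coalition $T$ we get the unanimity game $u_T$.

\begin{Definition}
  A \emph{vote distribution} is a probability measure on $J^n$. For a signed measure $\nu$ on
  $J^n$ we denote by $\nu_{-i}$ its marginal on $J^{N-i}$. We call $\nu$ \emph{exchangeable} if
  it is invariant under all permutations of the coordinates. A vote distribution $q$ is
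  \emph{graded} if
  $$
    q^{\circ}(I):=q\left(x_i\in\Jo\text{ for all }i\in I\right)>0
    \quad\text{for all }I\subsetneq N.
  $$
\end{Definition}

For $j\ge 3$ every vote distribution with full support is graded. For $j=2$ none is.

An \emph{order distribution} is a probability measure $\mu$ on the set $S_n$ of permutations of
$N$. Voter $i$ is called at position $\pi(i)$ and has the set of predecessors
$P_i=P_i(\pi)=\{h:\pi(h)<\pi(i)\}$. For $i\in M\subseteq N$ and $R\subseteq M-i$ we put
$$
  \ell_i(M)=\mu(M-i\subseteq P_i)\qquad\text{and}\qquad w_M(R,i)=\mu(P_i\cap M=R).
$$
So $\ell_i(M)$ is the probability that $i$ is the last member of $M$. For $h\in M-i$, the
probability that $h$ is the last and $i$ the second last member of $M$ is
\begin{equation}
  \label{eq_second_last}
  \ell_{ih}(M):=w_M(M-i-h,i)=\ell_i(M-h)-\ell_i(M).
\end{equation}
For $|M|\ge 2$ we have $\sum_{i\in M-h}\ell_{ih}(M)=\ell_h(M)$. A superscript indicates the order
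distribution where necessary.

\begin{Definition}
  Two order distributions are \emph{equivalent}, written $\mu\sim\lambda$, if each $P_i$ has the
  same distribution under both. An order distribution is \emph{min-wise independent} if it is
  equivalent to the uniform one, and \emph{regular} if $\ell_{ih}(N)>0$ for all $i\neq h$.
\end{Definition}

By inclusion-exclusion, $\mu\sim\lambda$ holds iff all numbers $\ell_i(M)$ agree, and also iff all
probabilities of being the first member of a coalition agree. Hence $\mu$ is min-wise independent
iff all members of any coalition are equally likely to come first, which is the usual definition,
see \cite{broder}. For a regular distribution all $\ell_i(M)$ and $\ell_{ih}(M)$ are positive.

Given weights $\omega\in\mathbb{R}_{>0}^n$, write $\omega(S)=\sum_{i\in S}\omega_i$. The order
distribution $\lambda_\omega$ fills the positions from the back, each time drawing one of the
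remaining voters with probability proportional to her weight. It is regular, satisfies
$\ell_i(M)=\omega_i/\omega(M)$, and is uniform for equal weights.

\section{The roll-call index and its values on test functions}
\label{sec_index}

\noindent
Once the members of $S$ have announced the votes $x_S$, the outcome of a game $v$ is confined to
an interval of length
$$
  \Delta_v(S,x)=v(x_S,\one_{N\setminus S})-v(x_S,\zero_{N\setminus S}).
$$
As in \cite{freixas,kurz16}, each voter is credited with the decrease of this length at her call.

\begin{Definition}
  \label{def_index}
  For an order distribution $\mu$, a signed measure $p$ on $J^n$, and a function
  $v\colon J^n\to\mathbb{R}$, the \emph{roll-call index} of $i\in N$ is
  $$
    \varphi^{\mu,p}_i(v)=\sum_{\pi\in S_n}\mu(\pi)\int
    \Big(\Delta_v(P_i(\pi),x)-\Delta_v(P_i(\pi)+i,x)\Big)\,\mathrm{d}p(x).
  $$
  If $\mu$ is uniform, we write $\varphi^p$.
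\end{Definition}

For a vote distribution $p$ and a $(j,2)$ simple game this is the probability that $i$ is
\emph{pivotal}, i.e., that her vote settles the outcome. For uniform $\mu$, uniform $p$, and
equidistant outcomes it is the Shapley-Shubik index for $(j,k)$ simple games of
\cite{freixas}.\footnote{The influence measure of \cite{kurz16} counts the outcomes that are still
attainable. It agrees with this index for the surjective monotonic games called output-rough there,
which include all $(j,2)$ simple games.} For $j=2$ and the point mass $p=\delta_N$ it is the
random-order value of $\mu$, see \cite{weber}. In particular,
$\varphi^{\lambda_\omega,\delta_N}$ is the \emph{$\omega$-weighted Shapley value}
\cite{kalaisamet} and $\varphi^{\delta_N}$ is the Shapley-Shubik index.

\begin{Lemma}
  \label{lemma_basic}
  \begin{enumerate}
    \item[(a)] Two roll-call indices that agree on all $(j,k)$ simple games agree on all
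               functions $J^n\to\mathbb{R}$.
    \item[(b)] If $\mu\sim\lambda$ and $p_{-i}=q_{-i}$ for all $i\in N$, then
               $\varphi^{\mu,p}=\varphi^{\lambda,q}$.
  \end{enumerate}
\end{Lemma}
\begin{Proof}
  The index is linear in $v$ and vanishes on constants. By M\"obius inversion the constants and the
  games $u_a$ span all functions, which gives (a). For (b) note that $\pi$ enters $\varphi_i$ only through
  $P_i(\pi)$, that $\Delta_v(S,x)$ depends only on $x_S$, and that $\Delta_v(N,x)=0$.
\end{Proof}

So the equality of two indices does not depend on $k$, and it may be tested on functions that are
not monotonic. Kurz and Napel \cite{kurznapel} use linear combinations of unanimity games for this
purpose. We multiply unanimity games by a factor that forces some further voters to cast
intermediate votes. Such a function is invisible in the roll-call until all of these voters have
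been called.

\begin{Lemma}
  \label{lemma_test}
  Let $I,T\subseteq N$ be disjoint, $T\neq\emptyset$, $M=I\cup T$, and $C\subseteq(\Jo)^I$. For
  $I=\emptyset$ the condition $x_I\in C$ is understood to be void. Let $v$ be the indicator
  function of $\{x: x_I\in C,\ x_T=\one\}$, let $p$ be a signed measure, and put
  $G(R)=p(x_I\in C,\ x_R=\one)$ for $R\subseteq N\setminus I$.
  \begin{enumerate}
    \item[(a)] For $i\in T$ we have
      $$
        \varphi^{\mu,p}_i(v)=\ell_i(M)\,G(T)+\sum_{R\subseteq T-i}
        w_M(I\cup R,i)\big(G(R)-G(R+i)\big).
      $$
    \item[(b)] If $G(R)=0$ for all $R\subseteq T$ with $|R|\le|T|-2$, then for $i\in T$ we have
      $$
        \varphi^{\mu,p}_i(v)=\ell_i(M)\,G(T-i)-\sum_{h\in T-i}\ell_{ih}(M)\,G(T-h).
      $$
    \item[(c)] If $T=\{h\}$, then $\varphi^{\mu,p}_h(v)=\ell_h(M)\,G(\emptyset)$ and
      $\varphi^{\mu,p}_i(v)=-\ell_{ih}(M)\,G(\emptyset)$ for $i\in I$.
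  \end{enumerate}
\end{Lemma}
\begin{Proof}
  If $I\not\subseteq S$, then both terms of $\Delta_v(S,x)$ vanish, since some coordinate in $I$
  is set to $0$ or $1$. If $M\subseteq S$, they are equal. In the remaining case only the second
  term is forced to vanish. Thus
  $$
    \int\Delta_v(S,x)\,\mathrm{d}p(x)=
    \begin{cases}
      G(S\cap T) & \text{if } I\subseteq S \text{ and } T\not\subseteq S,\\
      0 & \text{otherwise.}
    \end{cases}
  $$
  Hence a voter $i\in T$ can contribute only if $P_i\cap M=I\cup R$ with $R\subseteq T-i$. The
  contribution is $G(R)-G(R+i)$ for $R\neq T-i$ and $G(T-i)$ for $R=T-i$. Since
  $w_M(M-i,i)=\ell_i(M)$, this is (a). Under the assumption of (b) only $R=T-i$ and the sets
  $R=T-i-h$ remain. The first formula in (c) is a special case of (b). Finally, if $T=\{h\}$, a voter
  $i\in I$ contributes $-G(\emptyset)$ if $P_i\cap M=I-i$, and zero otherwise.
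\end{Proof}

\section{The main result}
\label{sec_main}

\noindent
We compare an arbitrary pair $(\mu,p)$ with a reference pair $(\lambda,q)$. The index mixes the
two components multiplicatively, and the first step is to separate them.

\begin{Lemma}
  \label{lemma_order}
  Let $n\ge 3$, let $\lambda$ be a regular order distribution, and let $q$ be a graded vote
  distribution. If an order distribution $\mu$ and a vote distribution $p$ satisfy
  $\varphi^{\mu,p}=\varphi^{\lambda,q}$, then $\mu\sim\lambda$.
\end{Lemma}
\begin{Proof}
  Let $i,h$ be distinct members of a coalition $M$. Lemma~\ref{lemma_test}(c) with $I=M-h$ and
  $C=(\Jo)^I$ gives
  $$
    \ell^\mu_h(M)\,p^\circ(M-h)=\ell^\lambda_h(M)\,q^\circ(M-h),\qquad
    \ell^\mu_{ih}(M)\,p^\circ(M-h)=\ell^\lambda_{ih}(M)\,q^\circ(M-h).
  $$
  The right hand sides are positive. So $p^\circ(I)>0$ for all $\emptyset\neq I\subsetneq N$, and
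  we can put $s(I)=q^\circ(I)/p^\circ(I)-1$. With $d_i(M)=\ell_i^\mu(M)-\ell_i^\lambda(M)$ and
  Equation~(\ref{eq_second_last}) the two identities become
  \begin{eqnarray}
    d_h(M)&=&s(M-h)\,\ell^\lambda_h(M),\label{eq_order_one}\\
    d_i(M-h)-d_i(M)&=&s(M-h)\,\ell^\lambda_{ih}(M).\label{eq_order_two}
  \end{eqnarray}
  We show $d_i(M)=0$ by induction on $|M|$, the case $|M|=1$ being trivial. We use the following
  fact twice: if three or more real numbers $z_i$ satisfy
  $\operatorname{sgn}z_i=-\operatorname{sgn}z_h$ for all $i\neq h$, then all of them are zero.

  For $M=\{i,h\}$ we have $d_i(M)+d_h(M)=0$, so (\ref{eq_order_one}) gives
  $\operatorname{sgn}s(\{i\})=-\operatorname{sgn}s(\{h\})$. As $n\ge 3$, all $s(\{i\})$ vanish,
  and (\ref{eq_order_one}) settles the case $|M|=2$.

  For $|M|\ge 3$ we have $d_i(M-h)=0$ by induction. Inserting (\ref{eq_order_one}), with $i$ in
  place of $h$, into (\ref{eq_order_two}) yields
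  $$
    -s(M-i)\,\ell^\lambda_i(M)=s(M-h)\,\ell^\lambda_{ih}(M)
  $$
  for all distinct $i,h\in M$. So the numbers $s(M-i)$, $i\in M$, vanish, and by
  (\ref{eq_order_one}) so do the $d_i(M)$.
\end{Proof}

Once the order is fixed, the problem is linear: we have to find the signed measures $\nu$ with
$\varphi^{\lambda,\nu}=0$. The next lemma is the usual contraction argument for a Markov chain,
applied to the chain that moves from the last member of a coalition to the second last one.

\begin{Lemma}
  \label{lemma_chain}
  Let $\lambda$ be regular and $\varphi^{\lambda,\nu}=0$. Let $I,T,C,G$ be as in
  Lemma~\ref{lemma_test} with $p=\nu$, and assume that $G(R)=0$ for all $R\subseteq T$ with
  $|R|\le|T|-2$.
  \begin{enumerate}
    \item[(a)] If $I\neq\emptyset$, then $G(T-h)=0$ for all $h\in T$.
    \item[(b)] If $I=\emptyset$, then the numbers $G(T-h)$, $h\in T$, are all positive, all
               negative, or all zero.
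  \end{enumerate}
\end{Lemma}
\begin{Proof}
  We may assume that $M=I\cup T$ has at least two elements. By Lemma~\ref{lemma_test}(b),
  \begin{equation}
    \label{eq_chain}
    \ell_i(M)\,G(T-i)=\sum_{h\in T-i}\ell_{ih}(M)\,G(T-h)\qquad\text{for all }i\in T.
  \end{equation}
  Taking absolute values and summing over $i\in T$ we get
  $$
    \sum_{i\in T}\ell_i(M)\,|G(T-i)|\;\le\;\sum_{h\in T}
    \Big(\ell_h(M)-\sum_{i\in I}\ell_{ih}(M)\Big)|G(T-h)|.
  $$
  Since all $\ell_{ih}(M)$ are positive, this proves (a). For $I=\emptyset$ the two sides are
  equal, so that no right hand side of (\ref{eq_chain}) contains both a positive and a negative
  term. Hence, if $G(T-h)\neq 0$ for some $h$, then (\ref{eq_chain}) shows that each $G(T-i)$ with
  $i\neq h$ is non-zero and has the same sign.
\end{Proof}

\begin{Lemma}
  \label{lemma_intermediate}
  If $\lambda$ is regular and $\varphi^{\lambda,\nu}=0$, then each marginal $\nu_{-l}$ is
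  concentrated on $\{0,1\}^{N-l}$.
\end{Lemma}
\begin{Proof}
  Fix $I\neq\emptyset$ and $C\subseteq(\Jo)^I$. Each $R\subsetneq N\setminus I$ has the form
  $T-h$ with $h\in T\subseteq N\setminus I$. So Lemma~\ref{lemma_chain}(a) and induction on $|R|$
  give
  \begin{equation}
    \label{eq_vanish}
    \nu(x_I\in C,\ x_R=\one)=0\qquad\text{for all }R\subsetneq N\setminus I.
  \end{equation}
  Every subset of $J^{N-l}\setminus\{0,1\}^{N-l}$ is a finite disjoint union of sets
  $\{x_I\in C,\ x_A=\one,\ x_B=\zero\}$, where $I,A,B$ partition $N-l$, $I\neq\emptyset$, and
  $C\subseteq(\Jo)^I$. For each $h\in B$, write the indicator of $x_h=0$ as $1$ minus the
  indicators of $x_h=1$ and of $x_h\in\Jo$. After expanding the product, the measure of such a set
  is a signed sum of terms of the form (\ref{eq_vanish}), none of which involves voter $l$. So it
  is zero.
\end{Proof}

It remains to study measures on the yes/no vectors.

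\begin{Definition}
  For an order distribution $\lambda$ let $E_\lambda$ be the vector space of all signed measures
  $\eta$ on $\{0,1\}^n$ with $\varphi^{\lambda,\eta}=0$.
\end{Definition}

For a measure $\eta$ on $\{0,1\}^n$ the index evaluates $v$ on $\{0,1\}^n$ only. So $E_\lambda$
does not depend on $J$, and membership can be tested on the unanimity games. The total mass of $\eta$ equals
$\varphi_i^{\lambda,\eta}(u_{\{i\}})$ and hence is zero for $\eta\in E_\lambda$.

\begin{Lemma}
  \label{lemma_dimension}
  Let $\lambda$ be regular. Then $\eta\in E_\lambda$ is determined by the masses
  $m_a=\sum_{|A|=a}\eta(A)$, $1\le a\le n$. In particular, $\dim E_\lambda\le n$.
\end{Lemma}
\begin{Proof}
  Let $0\neq\eta\in E_\lambda$ and $G(R)=\eta(x_R=\one)$. By M\"obius inversion $G$ is not
  identically zero. Let $r$ be the least size of a set $R$ with $G(R)\neq 0$. Then $r\ge 1$. By
  Lemma~\ref{lemma_chain}(b), $G$ has the same sign on any two $r$-sets whose union has $r+1$
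  elements. Any two $r$-sets are linked by a sequence of such pairs, so $G$ has the same non-zero
  sign on all $r$-sets. Therefore
  $$
    \sum_{a=r}^n\binom{a}{r}m_a=\sum_{|R|=r}G(R)\neq 0,
  $$
  and the linear map $\eta\mapsto(m_1,\dots,m_n)$ is injective on $E_\lambda$.
\end{Proof}

\begin{Lemma}
  \label{lemma_weighted}
  If $\lambda\sim\lambda_\omega$, then $E_\lambda$ consists of the signed measures
  \begin{equation}
    \label{eq_weighted}
    \eta(A)=\omega(N\setminus A)\,e_{|A|}-\omega(A)\,e_{|A|-1},\qquad A\subseteq N,
  \end{equation}
  where $e_0,\dots,e_{n-1}\in\mathbb{R}$ and $e_{-1}=e_n=0$. For equal weights these are the
  exchangeable signed measures on $\{0,1\}^n$ of total mass zero.
\end{Lemma}
\begin{Proof}
  The numbers $e_0,e_1,\dots,e_{n-1}$ can be recovered from $\eta$ one after the other, so the measures
  (\ref{eq_weighted}) form a space of dimension $n$. By Lemma~\ref{lemma_dimension} it suffices to
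  show that they belong to $E_\lambda$. We have
  $\eta=\sum_{i\in N}\omega_i\sum_{S\subseteq N-i}e_{|S|}\,(\delta_S-\delta_{S+i})$, and hence
  $$
    G(R):=\eta(x_R=\one)=-\sum_{i\in R}\omega_i\sum_{R-i\subseteq S\subseteq N-i}e_{|S|}
    =\omega(R)\,g_{|R|}
  $$
  for $R\neq\emptyset$ and suitable numbers $g_1,\dots,g_n$, while $G(\emptyset)=0$. Voters outside
  $T$ get zero in $u_T$. So, by Lemma~\ref{lemma_test}(a), we have to verify
  \begin{equation}
    \label{eq_to_verify}
    \sum_{R\subseteq T-i}w_T(R,i)\big(G(R+i)-G(R)\big)=\ell_i(T)\,G(T)
    \qquad\text{for }i\in T\subseteq N.
  \end{equation}
  This is linear in $(g_1,\dots,g_n)$, and the sequences $g_r=\binom{r-1}{b-1}$, $1\le b\le n$,
  form a basis of $\mathbb{R}^n$. For such a sequence
  $G(R)=\sum_{B\subseteq R,\,|B|=b}\omega(B)$. The left hand side of (\ref{eq_to_verify}) then
  equals
  $$
    \sum_{i\in B\subseteq T,\ |B|=b}\omega(B)\,\ell_i(B)=\omega_i\binom{|T|-1}{b-1}
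    =\ell_i(T)\,G(T).
  $$
  For equal weights the measures (\ref{eq_weighted}) are exchangeable and have mass zero, and the
  space of all such measures also has dimension $n$.
\end{Proof}

The lemmas combine as follows.

\begin{Theorem}
  \label{thm_main}
  Let $n,j,k\ge 2$, let $p,q$ be vote distributions on $J^n$, and let $\mu,\lambda$ be order
  distributions, where $\lambda$ is regular. Assume that $\mu\sim\lambda$, or that $n\ge 3$ and
  $q$ is graded. Then the following statements are equivalent.
  \begin{enumerate}
    \item[(i)] $\varphi^{\mu,p}(v)=\varphi^{\lambda,q}(v)$ for all $(j,k)$ simple games $v$.
    \item[(ii)] $\mu\sim\lambda$, and there is an $\eta\in E_\lambda$ with
                $p_{-i}=(q+\eta)_{-i}$ for all $i\in N$.
  \end{enumerate}
  The space $E_\lambda$ has dimension at most $n$. For $\lambda\sim\lambda_\omega$ it is given by
  Equation~(\ref{eq_weighted}), and for uniform $\lambda$ it consists of the exchangeable signed
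  measures on $\{0,1\}^n$ of total mass zero.
\end{Theorem}
\begin{Proof}
  If (ii) holds, then Lemma~\ref{lemma_basic}(b) gives
  $\varphi^{\mu,p}=\varphi^{\lambda,q}+\varphi^{\lambda,\eta}=\varphi^{\lambda,q}$.

  Assume (i). By Lemma~\ref{lemma_basic}(a) the two indices agree on all functions. We have
  $\mu\sim\lambda$, by assumption or by Lemma~\ref{lemma_order}. So $\nu=p-q$ satisfies
  $\varphi^{\lambda,\nu}=0$. Let $\eta$ be the image of $\nu$ under the map that replaces every
  intermediate vote by $0$. This map acts coordinatewise, so $\eta_{-i}$ is the image of
  $\nu_{-i}$ under the same replacement. By Lemma~\ref{lemma_intermediate} that image is
  $\nu_{-i}$ itself. Thus $p_{-i}=(q+\eta)_{-i}$ for all $i$, and Lemma~\ref{lemma_basic}(b) gives
  $\varphi^{\lambda,\eta}=\varphi^{\lambda,\nu}=0$, i.e., $\eta\in E_\lambda$. The statements on
  $E_\lambda$ are Lemmas~\ref{lemma_dimension} and~\ref{lemma_weighted}.
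\end{Proof}

For $j=2$ and $q=\delta_N$ we obtain all roll-call interpretations of the weighted Shapley values
that keep the calling order.

\begin{Corollary}
  \label{cor_weighted}
  Let $j=2$ and $\mu\sim\lambda_\omega$. The pivot probabilities under a vote distribution $p$
  equal the $\omega$-weighted Shapley value in all simple games iff there are real numbers
  $e_{-1}=0,e_0,\dots,e_{n-1}$ with
  $p(A)=\omega(N\setminus A)\,e_{|A|}-\omega(A)\,e_{|A|-1}$ for all $A\subsetneq N$.
\end{Corollary}
\begin{Proof}
  The equality means $p-\delta_N\in E_{\lambda_\omega}$. The instance $A=N$ of
  (\ref{eq_weighted}) follows from the others, since both sides have total mass zero.
\end{Proof}

For equal weights the condition says that $p$ is exchangeable, so this case contains the theorem of
\cite{hu,kurz16} together with its converse from \cite{kurznapel}. For any weights the admissible distributions form a
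polytope of dimension $n$, since $e_a=\varepsilon c^a$ gives one with full support if first $c$ is
chosen large and then $\varepsilon>0$ small. We also note that, by Lemma~\ref{lemma_dimension},
under any fixed regular order a binary vote distribution is determined by its index and the distribution
of the number of ``yes''-votes.

Independent votes with intermediate levels leave no freedom at all.

\begin{Corollary}
  \label{cor_independent}
  Let $n\ge 3$, let $\lambda$ be regular, and let $p=p_1\otimes\dots\otimes p_n$ and
  $q=q_1\otimes\dots\otimes q_n$ be vote distributions with $q_i(\Jo)>0$ for all $i$. Then
  $\varphi^{\mu,p}=\varphi^{\lambda,q}$ iff $\mu\sim\lambda$ and $p=q$.
\end{Corollary}
\begin{Proof}
  The distribution $q$ is graded. If the indices agree, then by Theorem~\ref{thm_main} we have
  $\mu\sim\lambda$, and $p$ and $q$ agree on every event that involves at most two voters and
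  requires an intermediate vote. So $p_i=q_i$ on $\Jo$, and
  $p_i(0)\,p_h(\Jo)=q_i(0)\,q_h(\Jo)$ for $h\neq i$. This gives $p_i=q_i$. The converse is
  Lemma~\ref{lemma_basic}(b).
\end{Proof}

Dependent votes, on the other hand, need not even be exchangeable.

\begin{Example}
  \label{ex_modular}
  Let $j\ge 3$ and label the levels by the residues modulo $j$. Let $p$ be uniform on the
  solutions of $x_1\equiv 1+x_2+\dots+x_n \pmod j$. Any $n-1$ votes are independent and uniform,
  so $\varphi^p$ is the index of \cite{freixas}. But $p$ is not exchangeable, since the vector with labels
  $(1,0,0,\dots,0)$ is a solution and that with labels $(0,1,0,\dots,0)$ is not.
\end{Example}

We turn to the assumptions of Theorem~\ref{thm_main}. Regularity cannot be omitted: if voter $n$
is always called last, then her vote can be altered at will. The next example shows that
$n\ge 3$ is needed.

\begin{Example}
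  Let $n=2$ and $J=\{0,\frac12,1\}$, and let voter $1$ be called first with probability $\alpha$.
  Write $p_1,p_2$ for the distributions of the two votes. The test functions of
  Lemma~\ref{lemma_test} and their analogs for $T=\emptyset$, which have index zero, span all
  functions. By that lemma the index is therefore determined by the three numbers
  $$
    \alpha\,p_1(\tfrac12),\qquad (1-\alpha)\,p_2(\tfrac12),\qquad
    \alpha\,(1-p_1(1))+(1-\alpha)\,p_2(1).
  $$
  For uniform orders and votes they are $\frac16,\frac16,\frac12$. The same values arise from
  $\alpha=\frac13$, $p_1=(\frac14,\frac12,\frac14)$, and $p_2=(\frac38,\frac14,\frac38)$.
\end{Example}

Without intermediate votes the order and the votes cannot be separated for any $n$.

\begin{Proposition}
  \label{prop_binary}
  Let $j=2$ and let $q$ be an exchangeable vote distribution.
  \begin{enumerate}
    \item[(a)] Suppose that $q(x_T=\zero)\neq(-1)^{|T|}q(x_T=\one)$ whenever $|T|\ge 2$. Then
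      $\varphi^{\mu,q}$ is the Shapley-Shubik index iff $\mu$ is min-wise independent. However,
      for every vote distribution $p$ close enough to $q$, exchangeable or not, there is an order
      distribution $\mu$ for which $\varphi^{\mu,p}$ is the Shapley-Shubik index.
    \item[(b)] If the assumption of (a) fails, then $\varphi^{\mu,q}$ is the Shapley-Shubik index
      for some $\mu$ that is not min-wise independent.
    \item[(c)] If $q$ is uniform, then $\varphi^{\mu,q}$ is the Shapley-Shubik index iff in every
      coalition of odd size all members are equally likely to be called first.
  \end{enumerate}
\end{Proposition}
\begin{Proof}
  Let $f_i(B)$ be the probability that $i$ is the first member of $B$. In $u_T$ the pivot is the
  first member of $T$ who says ``no'', or the last member of $T$ if there is none. Since
  $\ell_i(T)=\sum_{i\in B\subseteq T}(-1)^{|B|-1}f_i(B)$, we get for $i\in T$
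  \begin{equation}
    \label{eq_binary}
    \varphi_i^{\mu,p}(u_T)=\sum_{i\in B\subseteq T}f_i(B)
    \Big(p(x_B=\zero,\ x_{T\setminus B}=\one)-(-1)^{|B|}p(x_T=\one)\Big).
  \end{equation}
  Let $\mathcal{F}$ be the affine space of real arrays $(f_i(B))_{i\in B\subseteq N}$ with
  $\sum_{i\in B}f_i(B)=1$ for all $B\neq\emptyset$, and let $f^*_i(B)=1/|B|$. Summing over $i\in T$
  shows that the right hand side of (\ref{eq_binary}) defines an affine map
  $\Lambda_p\colon\mathcal{F}\to\mathcal{F}$. The index $\varphi^{\mu,p}$ is the Shapley-Shubik
  index iff $\Lambda_p(f)=f^*$, and $\Lambda_q(f^*)=f^*$ by Corollary~\ref{cor_weighted}. The
  linear part of $\Lambda_p$ is block triangular with respect to inclusion. The diagonal block of $T$ has
  size $|T|-1$ and is the multiplication by $p(x_T=\zero)-(-1)^{|T|}p(x_T=\one)$.

  By a theorem of Falmagne \cite{falmagne}, a non-negative $f\in\mathcal{F}$ comes from an order
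  distribution iff $\sum_{B\subseteq B'\subseteq N}(-1)^{|B'\setminus B|}f_i(B')\ge 0$ for all
  $i\in B\subseteq N$. For $f^*$ this sum is the probability that $P_i=N\setminus B$ in a uniform
  order, which is positive. So all arrays in $\mathcal{F}$ near $f^*$ come from order distributions.

  In case (a) the map $\Lambda_q$ is bijective. So is $\Lambda_p$ for $p$ near $q$, and
  $\Lambda_p^{-1}(f^*)\to f^*$ as $p\to q$. In case (b) the set $\Lambda_q^{-1}(f^*)$ contains a
  line through $f^*$. For uniform votes the right hand side of (\ref{eq_binary}) is $2^{1-|T|}$ times
  the sum of the $f_i(B)$ with $i\in B\subseteq T$ and $|B|$ odd, and (c) follows by induction
  on $|T|$.
\end{Proof}

For instance, with three voters who toss fair coins the three cyclic shifts of one order already
give the Shapley-Shubik index. By Corollary~\ref{cor_independent} these three orders do not give
the index of \cite{freixas} for uniform votes on $j\ge 3$ levels, and by Theorem~\ref{thm_main} no other vote
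distribution can repair this.

\section{The axioms of symmetry and anonymity}
\label{sec_axioms}

\noindent
Of the four axioms of Dubey \cite{dubey}, three hold for every order distribution and every vote
distribution. Efficiency follows by telescoping, the transfer axiom follows from linearity, and
the null player axiom is immediate. So we concentrate on the fourth one, which comes in two
versions.

For $\sigma\in S_n$ define $\sigma x$ by $(\sigma x)_{\sigma(i)}=x_i$ and $\sigma v$ by
$(\sigma v)(\sigma x)=v(x)$. An index $\varphi$ is \emph{anonymous} if
$\varphi_{\sigma(i)}(\sigma v)=\varphi_i(v)$ for all $\sigma$, $i$, and all $(j,k)$ simple games
$v$. It is \emph{symmetric} if $\varphi_i(v)=\varphi_h(v)$ whenever the game $v$ is invariant under the
transposition of $i$ and $h$. Anonymity implies symmetry. Let $\sigma\mu$ and $\sigma p$ arise from
$\mu$ and $p$ by renaming the voters according to $\sigma$. Then $\varphi^{\mu,p}$ is anonymous iff
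$\varphi^{\sigma\mu,\sigma p}=\varphi^{\mu,p}$ for all $\sigma$. We write
$\bar p=\frac{1}{n!}\sum_\sigma\sigma p$, which is exchangeable.

\begin{Theorem}
  \label{thm_axioms}
  Let $\mu$ be an order distribution and $p$ a vote distribution.
  \begin{enumerate}
    \item[(a)] Let $\mu$ be min-wise independent. Then $\varphi^{\mu,p}$ is symmetric iff
      $p_{-i}=\bar p_{-i}$ for all $i$. In this case it equals $\varphi^{\bar p}$ and is anonymous.
    \item[(b)] Let $n\ge 3$ and let $p$ be graded. Then $\varphi^{\mu,p}$ is anonymous iff $\mu$ is
      min-wise independent and $p_{-i}=\bar p_{-i}$ for all $i$.
  \end{enumerate}
\end{Theorem}
\begin{Proof}
  The index $\varphi^{\bar p}$ is anonymous, so in both parts the conditions are sufficient by
  Lemma~\ref{lemma_basic}(b).

  (a) Let $\varphi^{\mu,p}$ be symmetric and $\nu=p-\bar p$. Then $\varphi^{\mu,\nu}$ is symmetric
  too. Put $H(b)=\nu(x\ge b)$. We show by induction on $r<n$ that $H(b)=0$ if $b\in J^n$ has
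  exactly $r$ non-zero entries. This implies that all marginals $\nu_{-i}$ vanish. The case $r=0$
  is clear.

  Let $r\ge 1$, $b_i\neq 0$, and $b_h=0$. Let $b'$ arise from $b$ by swapping these two entries,
  and let $a$ arise from $b$ by setting $a_h=b_i$. The support $T$ of $a$ has $r+1$ elements.
  Recode each vote $x_l$ with $l\in T$ as $1$ if $x_l\ge a_l$ and as $0$ otherwise. This fixes the
  votes $0$ and $1$ and turns $u_a$ into $u_T$. So Lemma~\ref{lemma_test} applies with
  $I=\emptyset$ and $G(R)=\nu(x_R\ge a_R)$, and the assumption of its part (b) holds by induction.
  With $\ell_i(T)=\frac{1}{r+1}$ and $\ell_{ih}(T)=\frac{1}{r(r+1)}$ we obtain
  $$
    0=\varphi^{\mu,\nu}_i(u_a)-\varphi^{\mu,\nu}_h(u_a)=\frac{G(T-i)-G(T-h)}{r}
    =\frac{H(b')-H(b)}{r}.
  $$
  Since $b$ has a zero entry, two non-zero entries can be interchanged by three swaps of this kind.
  Hence $H$ takes the same value on all rearrangements of $b$. The average of $H(\sigma b)$ over
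  $\sigma\in S_n$ is zero by the definition of $\bar p$, so $H(b)=0$.

  (b) Let $\varphi^{\mu,p}$ be anonymous. By Lemmas~\ref{lemma_basic}(a) and~\ref{lemma_test}(c)
  the product $\ell_{ih}(N)\,p^\circ(N-h)$ is the same for all $i\neq h$. It is positive for at
  least one pair, so $\mu$ is regular. Lemma~\ref{lemma_order}, with $(\mu,p)$ as the reference
  pair, gives $\sigma\mu\sim\mu$ for all $\sigma$. For the transposition of $i,h\in M$ this means
  $\ell_i(M)=\ell_h(M)$. So $\mu$ is min-wise independent, and (a) applies.
\end{Proof}

For $j=2$ a signed measure whose marginals $\nu_{-i}$ all vanish is a multiple of $A\mapsto(-1)^{|A|}$ and
hence exchangeable. Part (a) then reduces to the equivalence of symmetry and exchangeability from
\cite[Propositions~2 and~3]{kurznapel}. Example~\ref{ex_modular} shows that this equivalence fails
for every $j\ge 3$.

\section{The limiting case}
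\label{sec_limit}

\noindent
Now let $J=[0,1]$ and $\Jo=(0,1)$. All measures are finite Borel measures, and
Definition~\ref{def_index} makes sense for bounded Borel functions $v$. For uniform orders and the
Lebesgue measure it gives the index of \cite{kurz14,kurz16}.

\begin{Definition}
  A \emph{continuous game} is a continuous and monotonic mapping $v\colon[0,1]^n\to[0,1]$ with
  $v(\zero)=0$ and $v(\one)=1$.
\end{Definition}

\begin{Theorem}
  \label{thm_limit}
  Theorem~\ref{thm_main}, Corollary~\ref{cor_independent}, and Theorem~\ref{thm_axioms} hold for
  $J=[0,1]$, with continuous games in place of $(j,k)$ simple games.
\end{Theorem}
\begin{Proof}
  The functional $v\mapsto\varphi_i^{\mu,p}(v)$ is the integral with respect to a signed measure of
  total mass zero, namely a linear combination of the images of $p$ under the maps
  $x\mapsto(x_S,\zero)$ and $x\mapsto(x_S,\one)$. For $a\neq\zero$ the function $u_a$ is the
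  pointwise limit, as $m\to\infty$, of the continuous games
  $$
    x\mapsto\prod_{l\,:\,a_l>0}\min\{1,x_l/a_l\}^m .
  $$
  By dominated convergence, two indices that agree on continuous games agree on all $u_a$. The sets
  $\{x:x\ge a\}$ are closed under intersection and generate the Borel sets, so they determine a
  finite signed measure. Hence the two indices agree on all bounded Borel functions, which replaces
  Lemma~\ref{lemma_basic}(a).

  If $a_i=a_h$, then the approximating games are invariant under the transposition of $i$ and $h$.
  So symmetry on continuous games implies $\varphi_i(u_a)=\varphi_h(u_a)$, which is the only use of
  symmetry in the proof of Theorem~\ref{thm_axioms}(a). The values of $H$ in that proof determine
  the marginals for the reason just given. No other step uses the finiteness of $J$, provided that
  the sets $C$ in Lemmas~\ref{lemma_test}, \ref{lemma_chain}, and~\ref{lemma_intermediate} are
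  taken to be Borel sets.
\end{Proof}

This settles the question following \cite[Proposition~5]{kmt19} as far as roll-calls with uniform
orders are concerned: every symmetric index $\varphi^p$ comes from an exchangeable distribution,
and from a symmetric density if $p$ has a density. Moreover, two densities give the same index iff
their $(n-1)$-dimensional marginals coincide. Indeed, in Theorem~\ref{thm_main}(ii) the measure
$\eta_{-i}$ is then both finitely supported and absolutely continuous, and hence zero.

\section{Conclusion}
\label{sec_conclusion}

\noindent
The insensitivity of the Shapley-Shubik index to exchangeable votes survives for any number of
levels, but only on the yes/no vectors. Apart from this, and from the fact that the last vote is
never looked at, the index for uniform orders records the whole vote distribution. For a regular
order, at least three voters, and graded votes it also records the order up to equivalence. With
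intermediate votes the choice of the probability model is thus an essential part of the definition of
power.

Three questions are not answered here. We know $E_\lambda$ in closed form only for orders equivalent to some
$\lambda_\omega$, and it would be interesting to find all regular orders with $\dim E_\lambda=n$.
For binary votes, Proposition~\ref{prop_binary} gives only local information on the set of vote
distributions for which some order yields the Shapley-Shubik index. Finally, we have assumed
throughout that the order is independent of the votes, which excludes voters who react to what they
have heard.

\end{document}
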